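# The Exact Minimax Error of Adaptive Low-rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rank-$r$ matrix of size $M\times N$, $M\le N$, moves by at most $\alpha$ in Frobenius norm per time slot. In each slot, every entry is revealed with probability $\rho$, in Gaussian noise of variance $s^2$. This paper determines the smallest achievable worst-case tracking mean-square error, including its leading constant. For slow drift, $r=o(N)$, and $M/N\to\beta\in[1/4,1]$, it is $(C_\beta+o(1))(\alpha s^2rN/\rho)^{2/3}$, where $C_\beta$ is explicit and $C_1=\frac34 6^{2/3}$. A triangular filter followed by one singular value shrinkage attains this value, with no assumption on amplitudes, singular values, or coherence. For incoherent matrices with delocalized drift, the same constant holds when a filter window contains only $N\,\mathrm{poly}(r,\log N)$ observations.**

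***Index Terms*—Least mean squares, low rank matrix completion, minimax risk, singular value shrinkage**

## I. Introduction

The least mean square (LMS) algorithm follows a moving parameter by averaging recent measurements. Its error combines a lag term, which grows with the memory of the filter, and a noise term, which decreases with it. When the parameter is a low-rank matrix, the noise term ought to reflect its degrees of freedom rather than its number of entries.

Tripathi, Mohan, and Rajawat [1] formulated the adaptive matrix completion problem and proposed three LMS-like algorithms. Their Theorem 1 bounds the steady-state Frobenius error of adaptive singular value thresholding (ASVT), with step size $\mu$ and threshold $\lambda$, by
$$\psi_{asvt}=2\rho\lambda+\frac{\mu\sigma+\alpha}{\rho\mu(2-\mu)},$$
where $\sigma^2=\rho MNs^2$ for white noise. This bound gains nothing from low rank. Its square is at least $MNs^2/(4\rho)$ for every tuning, even without drift, and the same holds for the mean-error bounds of their other two algorithms.

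This paper replaces these bounds by the exact minimax error (Theorems 2 and 3). The hardest matrices turn out to be those that are just emerging from the noise. In the square case, they have accumulated exactly twice the signal energy needed for spectral detection. A companion result (Theorem 1) gives the correct order of the error for all parameter values.

Sec. II states the model, Sec. III presents the algorithms and theorems, and Sec. IV compares the resulting errors. Sec. V concludes, and the appendices contain the proofs.

### A. Related Work

Cutler, Drusvyatskiy, and Harchaoui [2] analyze stochastic gradient methods under drift. Their rate corresponds here to $(\alpha s^2MN/\rho)^{2/3}$, which does not involve the rank. The closest rank-dependent results are those of Xu and Davenport [3] for random-walk factors, and of Zhou [4] and Chen, Yang, and Yao [5] for smooth paths. In particular, [4] identifies the pointwise minimax rate up to a logarithm. The completion bounds in [3]–[5] depend on the amplitude of the entries and contain logarithms and unspecified constants. The exponent $2/3$ is therefore known. The contribution here is the exact constant and the algorithms that attain it.

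Several ingredients are borrowed. Triangular kernels are classical for linear estimation of Lipschitz functions [6]. The spiked-model formulas (2) are from [7], and optimal shrinkage for a static signal is developed in [8]. Spikes of growing rank are studied in [9], [10], and the rank-one Bayes risk is computed in [11]. The versions needed here must be uniform over unbounded signals, and are proved by the resolvent method of [12]. Theorem 1 uses the subgradient argument of [13]. Theorem 3 uses stages that contract the entrywise error, as in [14], built from products resembling skeleton approximations.

The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ denote the spectral (or Euclidean), Frobenius, and maximum-entry norms, and $\odot$ is the entrywise product. For an odd function $f$, the matrix $f(Z)$ is obtained by applying $f$ to the singular values of $Z$. Soft thresholding of the singular values at $\lambda$ is denoted by $D_\lambda$.

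## II. Problem Formulation and Background

Let $1\le r\le M\le N$, $\alpha,s>0$, and $0<\rho\le1$. In slot $t$, the mask $J_t$ and the matrix $J_t\odot M_t$ are observed, where $M_t=X_t+E_t$.

**A1.** The entries of all the masks are independent Bernoulli($\rho$) variables.

**A2.** The entries of all the $E_t$ are independent $\mathcal N(0,s^2)$ variables, independent of the masks.

**A3.** The path $(X_t)$ is deterministic, with $\operatorname{rank}X_t\le r$ and $\|X_{t+1}-X_t\|_F\le\alpha$.

As in [1], the estimate $\hat X_t$ uses slots $1,\dots,t-1$. The minimax tracking mean-square error (MSE) is
$$\mathcal R=\inf_{\hat X}\ \sup_{(X_t)}\ \limsup_{t\to\infty}\mathbb E\|\hat X_t-X_t\|_F^2,$$
where the infimum is over all algorithms, efficient or not. Define
$$L_0=\Big(\frac{s^2rN}{\rho\alpha^2}\Big)^{1/3},\qquad K_0=\rho L_0,\qquad \Psi=\Big(\frac{\alpha s^2rN}{\rho}\Big)^{2/3}=\alpha^2L_0^2=\frac{s^2rN}{K_0}.\tag{1}$$
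Here $L_0$ is the natural filter memory in slots, and $K_0$ is the mean number of observations of one entry within that memory.

The following functions describe a spike of strength $\theta$ in noise of variance $1/N$, when $M/N\to\beta$. For $\theta>\beta^{1/4}$, let
$$y(\theta)=\frac{\sqrt{(1+\theta^2)(\beta+\theta^2)}}{\theta},\qquad q(\theta)=y'(\theta)=\frac{\theta^4-\beta}{\theta^3y(\theta)}.\tag{2}$$
For smaller $\theta$, let $y=1+\sqrt\beta$ and $q=0$. These are the observed singular value and the product of the two singular vector overlaps. Finally, put
$$g(w)=\frac1{1-q(\sqrt w)^2},\qquad C_\beta=\max_{w>0}\frac{(3w)^{2/3}}{g(w)}.\tag{3}$$
The function $g$ grows linearly, equals one on $[0,\sqrt\beta]$, and has $g'(\sqrt\beta)=0$. Hence the maximum is attained at some $w_*>\sqrt\beta$. For $\beta=1$, one has $g(w)=w^2/(2w-1)$ on $w\ge1$, so that $w_*=2$ and $C_1=\frac346^{2/3}\approx2.476$.

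## III. Proposed Methods

### A. Thresholded LMS

The first method differs from ASVT only in that its residual uses $Y_t$ instead of $\hat X_t$.

> **Algorithm 1.** Fix $Y_1$ and $0<\mu\le1$, and let $\lambda=s(\sqrt M+\sqrt N)\sqrt{\mu/(2-\mu)}$. In slot $t$, output $\hat X_t=D_\lambda(Y_t)$ and update $Y_{t+1}=Y_t+\mu J_t\odot(M_t-Y_t)$.

**Theorem 1.** *For all parameter values and all $t$, Algorithm 1 satisfies*
$$\big(\mathbb E\|\hat X_t-X_t\|_F^2\big)^{1/2}\le(1-\rho\mu(2-\mu))^{\frac{t-1}2}\|Y_1-X_1\|_F+\frac{2\alpha}{\rho\mu(2-\mu)}+s\sqrt{\frac{7\mu rN}{2-\mu}}.$$
*Moreover, $\frac1{10}\max\{\Psi,\alpha^2/\rho^2\}\le\mathcal R\le22\max\{\Psi,\alpha^2/\rho^2\}$.*

The noise term now depends on $rN$ and vanishes with $\mu$. The exponent and the drift term differ by a factor of two from those displayed in [1]. The same factor appears in inequality (43) of [1], but is dropped when that inequality is applied there.

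### B. Drift-aware Singular Value Shrinkage

Call a pair $(a,b)$ *admissible* if
$$0<a\le\tfrac34,\qquad b>0,\qquad a+b\sqrt\beta<1,\qquad a+bw\le g(w)\ \text{ for all }w\ge0.$$
Fix a smooth cutoff $\zeta$ with values in $[0,1]$, which vanishes on a neighborhood of $[0,\beta^{1/4}]$ and equals one whenever $a+b\theta^2\ge1$. Define an odd function $f$ by $f=0$ on $[0,1+\sqrt\beta]$ and
$$f(y(\theta))=\eta(\theta):=\zeta(\theta)\,\frac{\theta q(\theta)}{1-a+a\,q(\theta)^2}.\tag{4}$$
Without the cutoff, $a=0$ would give the static shrinker of [8]. A positive $a$ shrinks less, which protects against the lag of the filter.

**Lemma 1.** *If $1/4\le\beta\le1$, the pair $a=g(w_*)/3$, $b=2g(w_*)/(3w_*)$ is admissible, and $(4/(3ab^2))^{1/3}=C_\beta$.*

For square matrices, this pair is $a=b=4/9$.

> **Algorithm 2.** Let $K=\lceil(6a/b)^{1/3}K_0\rceil$, $h_k=\frac{2(K+1-k)}{K(K+1)}$ for $1\le k\le K$, and $\tau^2=Ns^2\|h\|^2$. In slot $t$:
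> 1. Set $[Y_t]_{ij}=\sum_kh_k\cdot(\text{the $k$th most recent observation of entry }(i,j))$. Observations not yet available count as zero.
> 2. Output $\hat X_t=\tau f(Y_t/\tau)$.

The following is the main result.

**Theorem 2.** *Suppose that $M/N\to\beta\in[1/4,1]$, $r/N\to0$, and $K_0\to\infty$. Then*
$$\mathcal R=(C_\beta+o(1))\Big(\frac{\alpha s^2rN}{\rho}\Big)^{2/3},\tag{5}$$
*and Algorithm 2 with the pair of Lemma 1 attains this value.*

*For every $\beta\in(0,1]$, the lower bound in (5) remains valid, and every admissible pair gives the upper bound $((4/(3ab^2))^{1/3}+o(1))\Psi$.*

The rank of $X_t$ may change, and its singular values may be arbitrarily large or small. The drift condition reads $\alpha=o(\rho s\sqrt{rN})$. Since $\alpha^2/\rho^2=\Psi/K_0^2$, Theorem 1 shows that (5) fails under A1–A3 when $K_0\to0$.

### C. Undersampled Windows

When $K_0\to0$, most entries are never seen within a window. The constant survives under the following assumption.

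**A4.** The projections onto the column and row spaces of $X_t$ have diagonal entries at most $\nu r/M$ and $\nu r/N$, respectively. Also, $\|X_{t+1}-X_t\|_\infty\le\nu\alpha/\sqrt{MN}$.

Let $L=\lceil(6a/b)^{1/3}L_0\rceil$. Given a block of slots $u-L,\dots,u-1$, weights $h$ summing to one, and a pilot matrix $P$, define
$$Y(h,P)=P+\rho^{-1}\sum_{k=1}^Lh_kJ_{u-k}\odot(M_{u-k}-P).\tag{6}$$

> **Algorithm 3.** Let $n=\lceil\log_2N\rceil+1$, $\ell=2\lceil100\log N\rceil+1$, $s_j=2^{n-j}s$, and $\varepsilon=(\log^2N/(rK_0N))^{1/4}$. Split the $(3\ell n+1)L$ slots before $t$ into blocks of length $L$, used in chronological order.
> 1. Let $P_0$ hold the last observation of each entry before these blocks, or zero if there is none.
> 2. For $j=1,\dots,n$, form $Z_1,\dots,Z_{3\ell}$ from the next $3\ell$ blocks by (6), with uniform weights and pilot $P_{j-1}$. Let $P_j$ be the entrywise median of $Z_{3i-1}Z_{3i-2}^+Z_{3i}$ over $i\le\ell$. Here $Z^+$ is the pseudoinverse after discarding singular values at most $\varepsilon Ns_j$.
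> 3. Clip $P_n$ entrywise to within $sN$ of $P_0$, obtaining $P$.
> 4. On the last block, output $\tau f(Y(h,P)/\tau)$, with triangular weights $h$ of length $L$ and $\tau^2=Ns^2\|h\|^2/\rho$.

**Theorem 3.** *Restrict the paths by A4, with $\nu\ge6\log N$. Suppose that $N\to\infty$, $M/N\to\beta\in[1/4,1]$, $L_0\to\infty$, $K_0=O(1)$, and*
$$K_0N/(\nu^4r^3\log^6N)\to\infty.$$
*Then (5) holds, and Algorithm 3 with the pair of Lemma 1 attains it.*

A window holds on the order of $K_0MN$ observations, so a number nearly linear in $N$ suffices when $r$ and $\nu$ are polylogarithmic. Again, no amplitude or condition number enters.

## IV. Comparison of the Tracking Errors

The table lists squared steady-state errors for $M=N$ in the regime of Theorem 2.

| Method | Squared error |
|---|---|
| Bounds of [1] | at least $\frac{K_0N}{4\rho r}\Psi$ |
| Rank-blind rate of [2] | order $(N/r)^{2/3}\Psi$ |
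| Algorithm 1 | at most $22\Psi$ |
| LMS recursion followed by (4) | at most $((9/8)^{2/3}C_1+o(1))\Psi\approx2.679\Psi$ |
| Algorithm 2, and the lower bound | $(C_1+o(1))\Psi\approx2.476\Psi$ |

The constant does not follow from counting parameters. If $X_t$ stayed in a known linear space of dimension $2rN$, projecting a triangular average onto that space would achieve $((16/3)^{1/3}+o(1))\Psi\approx1.747\Psi$ (Appendix C). Tracking a rank-$r$ matrix thus costs at least 41% more.

A1 and A2 are narrower than the assumptions of [1]. The upper bounds of Theorems 1 and 2 hold for the masks of [1], which may be dependent within a slot. Some restriction on the noise is needed for any gain from low rank, since otherwise all of its energy could lie in the $r$ rows that carry the signal.

## V. Conclusion

The minimax MSE of adaptive matrix completion was determined with its leading constant, and was attained in polynomial time both with and without repeated observations of each entry. The algorithms use the values of $\alpha$, $s$, $\rho$, and $r$. The constant is not determined here for $\beta<1/4$ or for rank proportional to $N$.

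## Appendix A: Preliminaries

Throughout, $M/N\to\beta\in(0,1]$, and constants may depend on $\beta$ and $f$. The asymptotic statements hold along every sequence satisfying their hypotheses, and are therefore uniform. The dilation of a matrix $Z$ is $\tilde Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. For odd $\phi$, $\phi(\tilde Z)$ is the dilation of $\phi(Z)$.

The following known facts are used.

**(P1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$, and exceeds its mean by $u$ with probability at most $e^{-u^2/2\Lambda^2}$. A standard Gaussian $M\times N$ matrix has expected norm at most $\sqrt M+\sqrt N$.

**(P2)** [15, Thm. 3.1] If $W$ has independent $\mathcal N(0,v_{ij})$ entries and $v_*=\max v_{ij}$, then for $0<\delta\le1/2$,
$$\mathbb E\|W\|\le(1+\delta)\Big(\max_i\big(\textstyle\sum_jv_{ij}\big)^{1/2}+\max_j\big(\sum_iv_{ij}\big)^{1/2}\Big)+C(\delta)\sqrt{v_*\log N}.$$

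**(P3)** [16] For independent centered $M\times N$ matrices with $\|S_k\|\le B$, and $v=\max\{\|\sum\mathbb ES_kS_k^T\|,\|\sum\mathbb ES_k^TS_k\|\}$,
$$\Pr\big(\|\textstyle\sum S_k\|\ge u\big)\le(M+N)e^{-u^2/(2v+2Bu/3)}.$$

**(P4)** [12] The Stieltjes transforms $m_i(z)=\int(z-x)^{-1}\pi_i(dx)$ of the two symmetrized Marchenko–Pastur laws satisfy $m_1(z-m_2)=m_2(z-\beta m_1)=1$. Both laws are supported in $\mathcal I=[-1-\sqrt\beta,1+\sqrt\beta]$, and $\pi_1$ has no atoms.

**(P5)** [17], [18] Let $I(\gamma)$ be the mutual information between a bounded random matrix $A$ and the observations $\sqrt{\gamma_{ij}}A_{ij}+\xi_{ij}$, with independent standard Gaussian $\xi_{ij}$. If $V_{ij}$ is the posterior variance of $A_{ij}$, then $\partial I/\partial\gamma_{ij}=\frac12\mathbb EV_{ij}$ and $\partial^2I/\partial\gamma_{ij}^2=-\frac12\mathbb EV_{ij}^2$. These are the scalar identities, applied conditionally on the other observations.

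### A. The Shrinker

*Proof of Lemma 1:* Stationarity in (3) shows that $a+bw$ is the tangent to $g$ at $w_*$. The formula for $C_\beta$ follows by substitution. Put
$$w=(1+\beta)x,\qquad w_*=(1+\beta)\xi,\qquad c=(1+\beta)b,\qquad \kappa=\beta/(1+\beta)^2\in[\tfrac4{25},\tfrac14].$$
Then $a=c\xi/2$ and $\xi^2>\kappa$. For $x\ge\sqrt\kappa$,
$$g=\frac{x^2(x^2+x+\kappa)}{x^3+3\kappa x^2-\kappa^2}.$$
By tangency, the numerator of $g-a-cx$ has a double root at $\xi$. Comparing its coefficients of $1$, $x$, and $x^4$ gives
$$x^2(x^2+x+\kappa)-(a+cx)(x^3+3\kappa x^2-\kappa^2)=(x-\xi)^2\Big((1-c)x^2+\frac{2c\kappa^2}{\xi^2}x+\frac{c\kappa^2}{2\xi}\Big).\tag{7}$$
The coefficients of $x^3$ and $x^2$ then give
$$(1-c)(1+2\xi)=c\Big(\frac\xi2+3\kappa+\frac{2\kappa^2}{\xi^2}-1\Big),\qquad(1-c)(\xi^2-\kappa)=\frac{c\kappa}{2\xi}(7\kappa+2\xi-3\xi^2).$$
For $\xi\ge1$, the bracket on the right of the first identity is increasing in $\xi$ and is at least $3\kappa+2\kappa^2-\frac12>0$. For $\xi\le1$, the bracket on the right of the second is at least $7\kappa-1>0$. In both cases $c<1$.

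Hence (7) is positive for $x\ge\sqrt\kappa$, $x\ne\xi$. This gives $a+b\sqrt\beta<1$ and $a+bw\le g(w)$ for all $w\ge0$. The second identity also gives $3\xi^2-2\xi\le7/4$, so $\xi\le7/6$ and $a\le7/12$. ∎

For any admissible pair, $f$ is smooth and vanishes on $[-y_0,y_0]$ for some $y_0>1+\sqrt\beta$. Put $\psi(x)=x-f(x)$ and $\chi(x)=x^2-f(x)^2$. For large $\theta$, both $y^2$ and $\eta^2$ are rational functions of $w=\theta^2$ of the form $w+O(1)$. Therefore $\chi(x)$ and $x\psi(x)$ converge as $|x|\to\infty$, $\chi'(x)=O(|x|^{-3})$, and $f$ is Lipschitz, say with constant $\Lambda$.

If $Z$ and $Z'$ each have at most $k$ singular values above $y_0$, then
$$\|f(Z)-f(Z')\|_F^2\le\Lambda^2\min\{\|Z-Z'\|_F^2,\ 2k\|Z-Z'\|^2\}.\tag{8}$$
Indeed, let $(x_i,w_i)$ and $(x'_j,w'_j)$ be the eigenpairs of the dilations. Twice the left side equals $\sum_{i,j}(f(x_i)-f(x_j'))^2\langle w_i,w_j'\rangle^2$. Each term is at most $\Lambda^2(w_i^T(\tilde Z-\tilde Z')w_j')^2$, and vanishes unless $|x_i|>y_0$ or $|x'_j|>y_0$.

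### B. Spectral Measures

Let $\omega=m_1m_2$, so that $z^2=1+\beta+\omega^{-1}+\beta\omega$ by (P4). Consider
$$\begin{pmatrix}1/m_1&-\theta\\-\theta&1/m_2\end{pmatrix}^{-1}=\frac1{1-\theta^2\omega}\begin{pmatrix}m_1&\theta\omega\\\theta\omega&m_2\end{pmatrix}.$$
This matrix has negative definite imaginary part for $\operatorname{Im}z>0$ and behaves as $I/z$ at infinity. It is therefore the Stieltjes transform of a positive semidefinite matrix measure $\Pi_\theta$ of total mass $I$. Write $\Pi_\theta(\phi)=\int\phi\,d\Pi_\theta$.

The even function $\omega$ decreases from $\beta^{-1/2}$ to $0$ on $(1+\sqrt\beta,\infty)$. Thus $\Pi_\theta$ has mass outside $\mathcal I$ only if $\theta>\beta^{1/4}$, and then only at $\pm y(\theta)$, where $\theta^2\omega=1$. The residues there have rank one. Since $\omega'(y)=2y/(\beta-\theta^4)$, their off-diagonal entries are $\pm q(\theta)/2$. Together with the expansion at infinity, this gives
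$$[\Pi_\theta(x)]_{12}=\theta,\qquad[\Pi_\theta(\phi)]_{12}=q(\theta)\phi(y(\theta))\quad\text{for odd $\phi$ vanishing on }\mathcal I.\tag{9}$$
If $\theta>\beta^{1/4}$, the equation for $\omega$ keeps $1-\theta^2\omega$ away from zero near $\mathcal I$. As $\pi_1$ has no atoms, $[\Pi_\theta]_{11}$ has none in $\mathcal I$. Consequently,
$$\sum_x[\Pi_\theta\{x\}]_{11}[\Pi_\theta\{x\}]_{22}=q(\theta)^2/2.\tag{10}$$

Call a matrix $W$ with independent $\mathcal N(0,v_{ij})$ entries *regular* if the row and column sums of $(v_{ij})$ converge uniformly to $1$ and $\beta$, respectively, and $v_*(r+\log N)\to0$. By (P1) and (P2), for all fixed $\delta,c>0$,
$$\Pr(\|W\|>1+\sqrt\beta+\delta)+\mathbb E(\|W\|-1-\sqrt\beta-\delta)_+^2=O(N^{-c}).\tag{11}$$

Let $\Theta=\sum_{i\le k}\theta_iu_iv_i^T$ be a singular value decomposition. Put $T=\tilde\Theta$, $H=T+\tilde W$, and $\Omega=\operatorname{Diag}(m_1^{-1}I_M,m_2^{-1}I_N)$. Let $\Pi$ be the matrix measure with Stieltjes transform $(\Omega-T)^{-1}$. It acts as $\Pi_{\theta_i}$ on the span of $(u_i,0)$ and $(0,v_i)$, and has no off-diagonal block on the orthogonal complement of these planes.

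**Lemma 2.** *Let $W$ be regular and $k=O(r)$. Let $\phi$ be continuous, with $x\phi(x)$ tending to the same finite limit at $\pm\infty$. Then $\Delta=\mathbb E\phi(H)-\Pi(\phi)$ satisfies $\|\Delta\|+\|T\Delta\|\to0$.*

*Proof:* First take $\phi(x)=(z-x)^{-1}$ with fixed $|\operatorname{Im}z|\ge3$. Let $G=(z-H)^{-1}$, let $d$ be its diagonal, and let $\mathcal V$ be the dilation of $(v_{ij})$. Eventually the row sums of $\mathcal V$ are at most $2$. Gaussian integration by parts gives
$$(z-T)\mathbb EG=I+\mathbb E[(\mathcal V\odot G)G]+\mathbb E[\operatorname{Diag}(\mathcal Vd)G].$$
By Cauchy–Schwarz, the absolute row sums of the symmetric matrix $\mathcal V\odot G$ are at most $\sqrt{2v_*}$, and hence so is its norm. Each coordinate of $\mathcal Vd$ is $O(\sqrt{v_*})$-Lipschitz in the underlying standard Gaussians. Thus $\mathbb E\|\mathcal Vd-\mathcal V\mathbb Ed\|_\infty=O(\sqrt{v_*\log N})$, and in spectral norm
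$$(z-\operatorname{Diag}(\mathcal V\mathbb Ed)-T)\,\mathbb EG=I+o(1).\tag{12}$$

Let $d^0$ denote $\mathbb Ed$ for $T=0$, and let $m=(m_1\mathbf 1_M,m_2\mathbf 1_N)$. Both vectors satisfy $zx_i=1+(\mathcal Vx)_ix_i+o(1)$ uniformly in $i$, and both are bounded by $1/3$. Subtracting gives $3\|d^0-m\|_\infty\le\frac43\|d^0-m\|_\infty+o(1)$, so $d^0-m\to0$ uniformly.

Adding $T$ changes $G$ by a matrix of rank at most $2k$ and norm at most one. It therefore changes $d$ by at most $2k$ in $\ell_1$ norm, and $\mathcal Vd$ by at most $2kv_*\to0$ in each coordinate. Now (12) reads $(\Omega-T)\mathbb EG=I+o(1)$. Since $\|\Omega-z\|\le1/3$, both $(\Omega-T)^{-1}$ and $T(\Omega-T)^{-1}=\Omega(\Omega-T)^{-1}-I$ are bounded. The claim follows for these resolvents.

The resolvents with $|\operatorname{Im}z|>3$ span a dense subspace of $C_0(\mathbb R)$, because a measure annihilating them has vanishing Stieltjes transform. This gives $\|\Delta\|\to0$ for all $\phi\in C_0(\mathbb R)$.

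For $T\Delta$, use the norm $|\phi|_\star=\sup_x(1+|x|)|\phi(x)|$. The function $(x-3\mathrm i)\phi(x)$ is a constant plus an element of $C_0(\mathbb R)$. By partial fractions, $\phi$ is therefore a $|\cdot|_\star$-limit of combinations of resolvents. It remains to bound both terms of $T\Delta$ by $C|\phi|_\star$. Writing $T=H-\tilde W$ gives $\|T\,\mathbb E\phi(H)\|\le C|\phi|_\star$. Applying this to a single fixed spike $\theta$ and passing to the limit gives $\theta\|\Pi_\theta(\phi)\|\le C|\phi|_\star$. Hence $\|T\Pi(\phi)\|\le C|\phi|_\star$ for every $\Theta$. ∎

### C. Denoising with an Adversarial Lag

**Proposition 1.** *Let $(a,b)$ be admissible and $W$ regular. Let $X,B,S$ be deterministic, with $\operatorname{rank}X\le r$, $\|B\|_F^2=O(r)$, and $\|S\|\to0$. Then*
$$\mathbb E\|f(X+B+S+W)-X\|_F^2\le\frac{\|B\|_F^2}a+\frac rb+o(r).$$

*Proof:* In Steps 1–3, assume that $S=0$ and $\operatorname{rank}B=O(r)$. Write $\Theta=X+B=\sum\theta_iu_iv_i^T$, $Z=\Theta+W$, $q_i=q(\theta_i)$, and $\eta_i=\eta(\theta_i)$.

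*Step 1: the mean.* Lemma 2 for $\psi$, together with (9), gives
$$\mathbb Ef(Z)=\bar F+\Delta,\qquad\bar F=\sum_iq_i\eta_iu_iv_i^T,\qquad\|\Delta\|+\|\Theta^T\Delta\|\to0.$$
The rank of $\Theta$ and the nuclear norm of $B$ are $O(r)$. Hence $\langle\Delta,X\rangle=\operatorname{tr}(\Theta^T\Delta)-\langle\Delta,B\rangle=o(r)$.

*Step 2: the energy.* Let $\Xi(Z)$ be the sum of $\chi$ over the singular values of $Z$, so that $\|f(Z)\|_F^2=\|Z\|_F^2-\Xi(Z)$. By (11), $\mathbb E\|f(W)\|_F^2\to0$. Therefore
$$\mathbb E\|f(Z)\|_F^2=\|\Theta\|_F^2-\mathbb E[\Xi(Z)-\Xi(W)]+o(1).$$
Raise the singular values of the signal from zero, one at a time. When the $i$th equals $\vartheta$, the derivative of $\mathbb E\,\Xi$ is $\mathbb E\,u_i^T\chi'(Z)v_i$, with $Z$, $T$, $H$ referring to the current signal. By Lemma 2, (9), and $q=y'$, this derivative converges uniformly to
$$2\vartheta-q(\vartheta)(f^2)'(y(\vartheta))=\frac d{d\vartheta}\big(\vartheta^2-\eta(\vartheta)^2\big).$$
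Also, $\|(H\pm\mathrm i)^{-1}T\|\le1+\|W\|$, so
$$\vartheta^2|u_i^T\chi'(Z)v_i|\le\|T\chi'(H)T\|\le(1+\|W\|)^2\sup_x(1+x^2)|\chi'(x)|.$$
Thus the derivative and its limit are both $O(\vartheta^{-2})$. Their integrals over $[0,\theta_i]$ consequently differ by $o(1)$, uniformly in $\theta_i$. Summing over $i$ gives $\mathbb E\|f(Z)\|_F^2=\sum\eta_i^2+o(r)$.

*Step 3: the worst signal.* Up to $o(r)$, the quantity $\mathbb E\|f(Z)-X\|_F^2-\|\Theta-X\|_F^2/a$ now equals
$$\sum_i\Big(\eta_i^2-\frac{\theta_i^2}a\Big)+2\Big\langle X,\frac\Theta a-\bar F\Big\rangle-\frac{1-a}a\|X\|_F^2.$$
By the Eckart–Young theorem, its maximum over all $X$ of rank at most $r$ is
$$\sum_i\Big(\eta_i^2-\frac{\theta_i^2}a\Big)+\sum_{i\in\mathcal J}\frac{(\theta_i-aq_i\eta_i)^2}{a(1-a)}$$
for some set $\mathcal J$ with $|\mathcal J|\le r$.

Since $a\le3/4$, we have $(1-a+aq^2)^2\ge4(1-a)aq^2\ge aq^2$, and so $\eta^2\le\theta^2/a$. Indices outside $\mathcal J$ therefore contribute at most zero. An index in $\mathcal J$ contributes
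$$Q(\eta)=\frac{(1-a+aq^2)\eta^2-2\theta q\eta+\theta^2}{1-a}.$$
At $\eta_0=\theta q/(1-a+aq^2)$, admissibility gives $Q(\eta_0)=\theta^2/(g(\theta^2)-a)\le1/b$. Wherever $\zeta\ne1$, also $Q(0)=\theta^2/(1-a)\le1/b$. By convexity, $Q(\zeta\eta_0)\le1/b$ in all cases. This proves the claim in the special case.

*Step 4: general $B$ and $S$.* Fix $\delta>0$, and let $B_\delta$ retain the singular values of $B$ above $\delta$. Its rank is $O(r)$, so the claim holds for $Z'=X+B_\delta+W$.

Let $3\delta_0=y_0-1-\sqrt\beta$, and suppose that $\|W\|\le1+\sqrt\beta+\delta_0$ and $\|S\|\le\delta_0$. Then both $Z'$ and $Z=X+B+S+W$ have at most $r+\|B\|_F^2/\delta_0^2$ singular values above $y_0$. This count does not depend on $\delta$. On the complementary event, use (8) with $k=M$ and (11). Altogether,
$$\mathbb E\|f(Z)-f(Z')\|_F^2\le C\delta^2r+o(r).$$
Letting $\delta\to0$ completes the proof. ∎

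## Appendix B: Lower Bounds

Let $A$ be a random matrix with rank at most $r$ and $\|A\|_F=1$, and let $L\ge1$ be an integer. Build a path from consecutive cycles of $2L$ slots. In slot $j$ of a cycle, the path equals $\alpha\min\{j,2L-j\}A$, with an independent copy of $A$ for each cycle. Every such path satisfies A3.

Given the masks, the data before a peak reduce by sufficiency to the channel in (P5), with
$$\gamma_{ik}=\frac{\alpha^2}{s^2}\sum_{j<L}j^2[J_j]_{ik}.$$
Let $\operatorname{mmse}(\gamma)$ be the Bayes risk for $A$ in that channel. Then
$$\mathcal R\ge\alpha^2L^2\,\mathbb E\operatorname{mmse}(\gamma).\tag{13}$$
To see this, project the estimates onto the Frobenius ball of radius $\alpha L$. This does not increase the errors and makes them bounded. At each peak, the error averaged over paths is at least the right side of (13). The reverse Fatou lemma transfers this bound to the average of the $\limsup$ over time.

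*Lower bound in Theorem 1:* Take $A=\pm e_1e_1^T$ and $L=\lceil1/(2\rho)\rceil$. The nonzero entry is unobserved before the peak with probability at least $1/2$, so $\mathcal R\ge\alpha^2/(8\rho^2)$. This suffices if $L_0<1$, since then $\Psi<\alpha^2$.

Otherwise, take $L=\lfloor L_0\rfloor\ge L_0/2$, and fill the first $r$ rows of $A$ with independent signs divided by $\sqrt{rN}$. For one entry, the Kullback–Leibler divergence between the two signs is $2\mathbb E\gamma_{ik}/(rN)\le2/3$. The Bayes risk of a sign is at least one minus the total variation distance, hence at least $1-3^{-1/2}$ by Pinsker's inequality. Now (13) gives $\mathcal R\ge\Psi/10$. ∎

For the exact constant, take $A=UV^T/\sqrt r$, where $U$ and $V$ are independent uniformly distributed orthonormal $r$-frames.

**Lemma 3.** *If $r/N\to0$ and $w>\sqrt\beta$ is fixed, then $\operatorname{mmse}(wrN\mathbf 1)\ge1/g(w)-o(1)$.*

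*Proof:* The channel is equivalent to $Z=\Theta+W$, with $\Theta=\theta UV^T$, $\theta^2=w$, and noise variance $1/N$. The posterior mean $\hat\Theta(Z)$ is equivariant under left and right orthogonal maps. For diagonal $Z$, invariance under sign changes forces it to be diagonal. Its dilation is therefore diagonal in an eigenbasis $(w_j)$ of $H$.

Take finitely many Lipschitz functions $\phi_l\ge0$ with $\sum_l\phi_l^2=1$. The identity $\mathbb E\|\hat\Theta\|_F^2=\mathbb E\langle\hat\Theta,\Theta\rangle$ and Cauchy–Schwarz give
$$2\,\mathbb E\|\hat\Theta\|_F^2\le\mathbb E\sum_j(w_j^TTw_j)^2\le\sum_l\mathbb E\operatorname{tr}\big(\phi_l(H)T\phi_l(H)T\big).\tag{14}$$
The second inequality holds because, in the basis $(w_j)$, the traces only add nonnegative off-diagonal terms. Choose $\phi_0$ to vanish on the support of $\Pi_\theta$ and to equal one outside a compact set. Choose the other functions to be supported on intervals of length $\delta$.

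Condition on $\Theta$, and compress $\phi_l(H)$ to the $2r$-dimensional range of $T$. By Lemma 2, the mean of this compression is within $o(1)$ of $\bigoplus_{i\le r}\Pi_\theta(\phi_l)$ in spectral norm. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, by the argument for (8). Each entry thus has variance $O(1/N)$ by (P1), and the mean squared Frobenius deviation is $o(r)+O(r^2/N)=o(r)$.

With $F=\Pi_\theta(\phi_l)\succeq0$, the $l$th term of (14) is therefore
$$2r\theta^2(F_{12}^2+F_{11}F_{22})+o(r)\le4r\theta^2F_{11}F_{22}+o(r).$$
The sum of $F_{11}F_{22}$ over $l$ is at most the $[\Pi_\theta]_{11}\otimes[\Pi_\theta]_{22}$ measure of $\{|x-x'|\le\delta\}$. By (10), this tends to $q^2/2$ as $\delta\to0$. Hence $\mathbb E\|\hat\Theta\|_F^2\le r\theta^2q^2+o(r)$, and the Bayes risk of $A$ is at least $1-q^2-o(1)$. ∎

*Lower bounds in Theorems 2 and 3:* Both sets of hypotheses imply $L_0\to\infty$, $r/N\to0$, and $K_0N/r\to\infty$. Take $L=\lfloor(3w_*)^{1/3}L_0\rfloor$. The $\gamma_{ik}$ are independent, with mean $\bar\gamma=(w_*+o(1))rN$ and variance $O(r^2N^2/K_0)$.

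Given $U$, the entry $\sqrt rA_{ik}$ is $\|U^Te_i\|$ times a coordinate of a uniform unit vector in $\mathbb R^N$. Hence $\mathbb EA_{ik}^4\le9/(MN)^2$. Replace the $\gamma_{ik}$ by their means one at a time, as in Lindeberg's method. By (P5), Jensen's inequality, and Taylor's theorem, uniformly in $x\ge0$,
$$|\mathbb EI(\gamma+x\mathbf 1)-I((\bar\gamma+x)\mathbf 1)|\le\tfrac14\sum_{i,k}\operatorname{Var}(\gamma_{ik})\,\mathbb EA_{ik}^4=O(r^2/K_0).$$
The Bayes risk is nonincreasing in each precision. With $x=\delta rN$, (P5) therefore gives
$$\mathbb E\operatorname{mmse}(\gamma)\ge\frac2x\mathbb E[I(\gamma+x\mathbf 1)-I(\gamma)]\ge\operatorname{mmse}((\bar\gamma+x)\mathbf 1)-O\Big(\frac r{\delta K_0N}\Big).$$
By Lemma 3, this is at least $1/g(w_*+2\delta)-o(1)$. Letting $\delta\to0$ in (13) yields $\mathcal R\ge(C_\beta-o(1))\Psi$.

For Theorem 3, recall that a coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $\sqrt{\nu/k}$ in modulus with probability at most $2e^{-\nu/2}\le2N^{-3}$. Apply this to the columns of $U$ and $V$, and to the unit vectors just used. With probability $1-O(1/N)$, the leverage bounds of A4 hold and $\|A\|_\infty\le\nu/\sqrt{MN}$. Conditioning the prior on this event produces paths satisfying A4. It lowers the Bayes risk by at most $O(1/N)$, because the loss of a posterior mean is at most $4$. ∎

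## Appendix C: Analysis of Algorithms 1 and 2

*Upper bounds in Theorem 1:* Write $Y_t=X_t+B_t+W_t$, where $W_1=0$ and
$$B_{t+1}=(\mathbf 1-\mu J_t)\odot B_t+X_t-X_{t+1},\qquad W_{t+1}=(\mathbf 1-\mu J_t)\odot W_t+\mu J_t\odot E_t.$$
With $c=\rho\mu(2-\mu)$, Minkowski's inequality gives
$$(\mathbb E\|B_{t+1}\|_F^2)^{1/2}\le\sqrt{1-c}\,(\mathbb E\|B_t\|_F^2)^{1/2}+\alpha.$$
Since $1-\sqrt{1-c}\ge c/2$ and $D_\lambda$ is nonexpansive, $B_t$ accounts for the first two terms of the bound.

Given the masks, $W=W_t$ has independent centered Gaussian entries of variance at most $v=\mu s^2/(2-\mu)$. Adding independent noise to equalize the variances shows, by Jensen's inequality and (P1), that $\mathbb E\|W\|\le\lambda$. Hence $\mathbb E(\|W\|-\lambda)_+^2\le\operatorname{Var}\|W\|\le v$.

Let $X_t=U\Sigma V^T$ be a compact singular value decomposition, and let $W_\perp=(I-UU^T)W(I-VV^T)$. Then $X_t=D_\lambda(X_t+\lambda UV^T+W_\perp-D_\lambda(W_\perp))$. Nonexpansiveness and orthogonality give
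$$\begin{aligned}\mathbb E\|D_\lambda(X_t+W)-X_t\|_F^2&\le\mathbb E\|W-W_\perp-\lambda UV^T\|_F^2+\mathbb E\|D_\lambda(W_\perp)\|_F^2\\&\le vr(M+N)+\lambda^2r+Mv\le7vrN.\end{aligned}$$
This is the third term. Taking $\mu=\min\{1,1/K_0\}$ gives $\mathcal R\le(2+\sqrt7)^2\max\{\Psi,\alpha^2/\rho^2\}$. ∎

*Upper bound in Theorem 2:* Extend the model to $t\le0$, with $X_t=X_1$ and fresh masks and noise. Running the filter on the extended data changes $Y_t$ by a term whose mean square vanishes as $t\to\infty$. Since $f$ is Lipschitz, it suffices to analyze this version.

Now $Y_t=\Theta_t+\tau W$, where $W$ has independent $\mathcal N(0,1/N)$ entries and is independent of the masks. Each entry of $\Theta_t$ has the law of the corresponding entry of $\sum_kh_kX_{t-a_k}$. Here the age $a_k$ is a sum of $k$ independent geometric variables, with mean $k/\rho$ and variance at most $k/\rho^2$.

Put $\bar h=\sum_kkh_k$, and let $a_k'$ be an independent copy of $a_k$. Means and summed variances depend only on the laws of single entries. Hence A3 and Jensen's inequality give
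$$\|\mathbb E\Theta_t-X_t\|_F\le\frac{\alpha\bar h}\rho,\qquad\mathbb E\|\Theta_t-\mathbb E\Theta_t\|_F^2\le\sum_k\frac{h_k}2\mathbb E\|X_{t-a_k}-X_{t-a'_k}\|_F^2\le\frac{\alpha^2\bar h}{\rho^2}.$$
Suppose that $\bar h\asymp K_0$ and $\|h\|^2\asymp1/K_0$. Then $r\tau^2\asymp\Psi$, and the second quantity is $O(\Psi/K_0)=o(\Psi)$. By (8), $\Theta_t$ may be replaced by its mean. Proposition 1 with $B=(\mathbb E\Theta_t-X_t)/\tau$ then gives, uniformly over paths and times,
$$\mathbb E\|\hat X_t-X_t\|_F^2\le\frac{\alpha^2\bar h^2}{a\rho^2}+\frac{rNs^2\|h\|^2}b+o(\Psi).\tag{15}$$
Triangular weights have $\bar h=(K+2)/3$ and $\|h\|^2\le4/(3K)$. With $K\sim xK_0$, the bound is $\big(\frac{x^2}{9a}+\frac4{3bx}+o(1)\big)\Psi$. At $x^3=6a/b$, the coefficient equals $(4/(3ab^2))^{1/3}$. Lemma 1 completes the proof. ∎

Two claims in Sec. IV follow from the same computation. The LMS recursion corresponds to $h_k=\mu(1-\mu)^{k-1}$, with $\bar h=1/\mu$ and $\|h\|^2=\mu/(2-\mu)$. For $\mu=(4b/a)^{1/3}/K_0$, the bound (15) is larger by the factor $(9/8)^{2/3}$. Projection onto a known space of dimension $2rN$ gives (15) with $a=1$ and $b=1/2$, by the bias–variance decomposition.

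## Appendix D: Analysis of Algorithm 3

Use the extended model of Appendix C. This changes the output only on an event whose probability decays geometrically in $t$, while the moments of the error grow at most polynomially in $t$.

Fix $t$, and put $X=X_t$ and $p=\rho L\asymp K_0$. By A4 and (1), every slot $u$ in the blocks satisfies
$$\|X_u-X\|_\infty\le d:=\frac{(3\ell n+1)L\nu\alpha}{\sqrt{MN}}=O\Big(s\nu\log^2N\sqrt{\frac r{K_0N}}\Big).$$
The hypothesis of Theorem 3 gives
$$\nu r\varepsilon\log N\to0,\qquad d=o(\varepsilon s),\qquad\sqrt{\log N/(pN)}=o(\varepsilon).\tag{16}$$

*One block.* Both weight vectors satisfy $h_k\le2/L$ and $1/L\le\|h\|^2\le2/L$. Condition on the past, and suppose that $\|X_u-P\|_\infty\le e$ throughout the block. With $\tau_h^2=Ns^2\|h\|^2/\rho\asymp Ns^2/p$, write
$$Y(h,P)=\sum_kh_kX_{u-k}+S+\tau_hW,\qquad S=\sum_kh_k(\rho^{-1}J_{u-k}-\mathbf 1)\odot(X_{u-k}-P).$$
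With probability at least $1-N^{-20}$ over the masks,
$$\|S\|\le Ce\sqrt{N\log N/p},\qquad\text{and $W$ is regular given the masks.}\tag{17}$$
The first claim is (P3) with $B=2e/p$ and $v\le2Ne^2/p$.

For the second, the conditional variances are $v_{ij}=\sum_kh_k^2[J_{u-k}]_{ij}/(\rho N\|h\|^2)$, and each summand is at most $4/(pN)$. By Bernstein's inequality, all row and column sums are within $O(\sqrt{\log N/(pN)})$ of $1$ and $M/N$. Since $p=O(1)$, a Chernoff bound shows that no entry is observed more than $C\log N$ times. Thus $v_*=O(\log N/(pN))$ and $v_*(r+\log N)\to0$.

*One stage.* Suppose that $\|P_{j-1}-X\|_\infty\le s_j$. Let $\lambda=\varepsilon Ns_j$, $\Delta_i=Z_i-X$, and $Z^+=Z_1^+$. Given the past, the $\Delta_i$ are independent and have independent entries. These entries have means at most $d$ in modulus and variances at most $5s_j^2/p$. By (16), the second-moment matrix of any row or column is at most $(5s_j^2/p+Nd^2)I\preceq(\lambda^2/N)I$.

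By (11), (16), and (17), $\|\Delta_1\|\le\lambda/2$ with probability $1-o(1)$. On this event, Weyl's inequality and the substitution $X=Z_1-\Delta_1$ give
$$\operatorname{rank}Z^+\le r,\qquad\|Z^+\|\le1/\lambda,\qquad\|Z^+X\|,\|XZ^+\|\le\tfrac32,\qquad\|XZ^+X-X\|\le3\lambda.$$
Expand
$$Z_2Z^+Z_3-X=(XZ^+X-X)+\Delta_2Z^+X+XZ^+\Delta_3+\Delta_2Z^+\Delta_3.$$
The first term has its row and column spaces inside those of $X$. By A4, its entries are at most $3\lambda\nu r/\sqrt{MN}$. Also by A4, the columns of $Z^+X$ and the rows of $XZ^+$ have norm $O(\sqrt{\nu r/N})$. Given $Z_1$, each entry of the two middle terms therefore has root mean square $O(\lambda\sqrt{\nu r}/N)$. For the last term, the root mean square is at most $(\lambda^2/N)\|Z^+\|_F\le\lambda\sqrt r/N$.

All four bounds are $O(\nu r\varepsilon s_j)=o(s_j/\log N)$. By Chebyshev's inequality, each entry has error at most $s_j/\log N$ with probability at least $3/4$. Hoeffding's inequality for the median and a union bound give
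$$\|P_j-X\|_\infty\le s_j/\log N\le s_j/2,$$
except with probability $N^2e^{-\ell/8}\le N^{-23}$.

*All stages.* The ages of the entries of $P_0$ are geometric with mean $1/\rho$. An entry drifts by at most $d/p=o(sN/\log N)$ per $1/\rho$ slots. Hence $\|P_0-X\|_\infty\le sN\le s_1$ with probability $1-O(N^{-20})$, and each entry of $P_0-X$ has $L^4$ norm $O(sN)$. By induction, $\|P_n-X\|_\infty\le s/\log N$ with probability $1-O(N^{-20})$. On this event, clipping does not increase the error.

*Upper bound in Theorem 3:* Condition on such a pilot, and on masks satisfying (17) in the last block, with $e=s/\log N+d$. Then $\|S\|/\tau\to0$ and $\|\sum_kh_kX_{t-k}-X\|_F\le\alpha(L+2)/3$. Proposition 1 bounds the conditional MSE by
$$\frac{\alpha^2(L+2)^2}{9a}+\frac{4rNs^2}{3b\rho L}+o(\Psi)=(C_\beta+o(1))\Psi.$$

It remains to bound the contribution of the exceptional event. Because of the clipping, each entry of $P-X$ has $L^4$ norm $O(sN)$. Since $1/p\le N$ and $p=O(1)$, each entry of $Y(h,P)-X$ has $L^4$ norm $O(sN^2)$. As $\psi$ is bounded, $\|\hat X_t-X\|_F$ has $L^4$ norm $O(sN^3)$. By Cauchy–Schwarz, the exceptional event contributes $O(s^2N^6N^{-10})=o(\Psi)$. ∎
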